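# A Logarithmic Barrier to Equilibrium Selection in Random Ordinal Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a two-player ordinal potential game with $K$ actions per player whose potential is a uniformly random ordering of the action profiles, and rank its pure Nash equilibria by potential. Collevecchio, Mimun, Quattropani and Scarsini showed that the best response dynamic ends at an equilibrium of expected rank about $0.218K$. We prove that, using only the players' rankings of their unilateral deviations, one can gain a factor of order $\log K$ and no more.

As $K\to\infty$, every selection rule based on these rankings has expected rank at least $(1/2-o(1))K/\log K$, and finds the best equilibrium with probability at most $(2+o(1))\log K/K$. Among rules that see only best responses, it is asymptotically optimal to choose the equilibrium with the largest basin, counted in rows plus columns. Its expected rank is $(0.788\ldots+o(1))K/\log K$. The logarithmic barrier, and a rule matching it up to a constant factor, extend to any number of players.

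## 1. Introduction

In an ordinal potential game every sequence of improving moves ends at a pure Nash equilibrium. When there are many equilibria, it matters which one is reached. Collevecchio et al. (2024) studied this for the best response dynamic (BRD) in a $K\times K$ game with a uniformly random potential, which has about $K/2$ equilibria. They proved that the basin of attraction of the equilibrium of rank $\varepsilon K$ has expected size asymptotic to $K\exp\sqrt{1-2\varepsilon}$, and that the expected rank reached is asymptotic to $(e-5/2)K$ (their Theorem 4.4 and Corollary 4.5).

So the BRD favors good equilibria, but only by a bounded factor. It also sees only a few rows and columns of the game. One might expect far better results from restarts, memory, noise, or a planner who knows how each player ranks her actions against every action of her opponent. We determine the order of the best possible improvement.

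### 1.1. Our contribution

An *ordinal rule* is any procedure that selects an equilibrium from the players' rankings of their unilateral deviations. It may be randomized, centralized and computationally unbounded. For two players and $K\to\infty$ we obtain the last three rows of the following table. Here $T_0$ is an absolute constant and
$$\kappa:=\frac1{(e-1)\bigl(1-\log(e-1)\bigr)}=1.268\ldots,\qquad 1/\kappa=0.788\ldots$$

| Procedure | Expected rank, to leading order |
|---|---|
| BRD (Collevecchio et al., 2024) | $(e-5/2)K$ |
| Best rule inspecting $T$ rows and columns on average, $T_0\le T\le 2K$ | $\Theta(K/\log T)$ |
| Best rule that sees all best responses | $K/(\kappa\log K)$ |
| Best ordinal rule | between $K/(2\log K)$ and $K/(\kappa\log K)$ |

In terms of basins, a centrally scheduled sequence of improving moves can give the best equilibrium an expected basin of order $K\log K$, and no ordinal dynamic can give it a larger order.

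For $n$ players with $K$ actions each, the optimal gain over a uniformly chosen equilibrium has the order of the logarithm of the expected number of equilibria. This holds uniformly in $n$ and $K$ as $K^n\to\infty$. We do not determine the leading constant for unrestricted ordinal rules, even for two players.

The barrier has a simple source. If we raise the potential at an equilibrium and at every profile that can reach it, no ranking changes. An exponential moment of the Yule process bounds the cost of this shift in probability.

### 1.2. Related literature

Ordinal potential games are due to Monderer and Shapley (1996). The closest work to ours is Collevecchio et al. (2024), from which we take the model, the ranking of equilibria, and the device of revealing the potential in increasing order. For random potentials, Durand and Gaujal (2016) studied the running time of the BRD, and Mimun et al. (2024) the number of equilibria and convergence. Ashkenazi-Golan et al. (2025) treated simultaneous updates, and Karelas et al. (2026) the lengths of best-response paths. We know of no earlier bound on the rank that covers all ordinal rules.

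The information available to an ordinal rule is the preference graph of the game; see Biggar and Shames (2025), and Abbadi et al. (2026) for its role in learning. With cardinal payoffs the situation is different: in exact potential games, log-linear learning with vanishing noise selects the optimum of the potential (Blume, 1993). The loss from ordinal information is called distortion in social choice (Procaccia and Rosenschein, 2006). Alon and Azar (1989) studied approximate maximum finding with freely chosen comparisons.

In biology, our $n$-player model is the House-of-Cards landscape, and its preference graph is the fitness graph (Krug and Oros, 2023). Our results therefore bound how well the highest peak of that landscape can be identified from the signs of all mutational effects.

Our shift argument is related to the perturbation method for lower bounds on fluctuations (Chatterjee, 2019). The reachability argument for Corollary 4.5 adapts the flooding arguments of Janson (1999) and Casteigts et al. (2024).

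## 2. The game

### 2.1. Ordinal games

There are $n\ge2$ players, each with action set $[K]=\{1,\dots,K\}$, where $K\ge 2$. A *line* is the set of $K$ profiles obtained by fixing the actions of all players but one. Two distinct profiles are *neighbors* if they share a line. For $n=2$ the lines are the rows and columns. Put
$$N:=K^n,\qquad D:=(n-1)(K-1),\qquad M:=N/D .$$
Every profile has $n(K-1)\le 2D$ neighbors. Moreover,
$$\log N\le (2\log 2)D,\qquad M\ge \sqrt N/\log_2N. \tag{2.1}$$
All limits are taken as $N\to\infty$, uniformly in $n$ and $K$. Then $D,M\to\infty$, and both $n$ and $\log N$ are $O(\log M)$. For $n=2$ we have $M\sim K$.

A *potential* is a bijection $\Psi:[K]^n\to[N]$. Along each line, the player who moves prefers lower potential. The *preference graph* $\Gamma$ records the order of the profiles on every line. An *improving path* is a path of successive neighbors along which $\Psi$ decreases.

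An *equilibrium* is a profile that is best on all its lines. We list the equilibria as $\eta_1,\eta_2,\dots$ by increasing potential, and define their rank by $\Lambda(\eta_j)=j$.

### 2.2. Forced basins

A profile is *forced* if it is best on exactly $n-1$ of its lines. Its *parent* is the best profile on the remaining line. The *forced basin* $B(v)$ of an equilibrium $v$ is the smallest set that contains $v$ and contains every forced profile whose parent it contains.

**Remark 2.1.** The best profile on a line through $x\in B(v)$ is either $x$ or its parent, so it belongs to $B(v)$. Forced basins are disjoint, and hence each line meets at most one of them.

For $n=2$, each line meets exactly one forced basin, and $B(v)$ meets $|B(v)|+1$ lines. The columns among these lines form the basin of attraction of $v$ in the sense of Collevecchio et al. (2024). The rows form its basin when the other player moves first.

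## 3. Random strictly ordinal potential games

Let $(U_x)_{x\in[K]^n}$ be independent exponential variables of mean one. We call $U_x$ the *value* of $x$, and let $\Psi(x)$ be its position among all the values. Then $\Psi$ is uniform and independent of the order statistics $U_{(1)}<\dots<U_{(N)}$. The expected number of equilibria is $N/(n(K-1)+1)$, which lies between $M/3$ and $M$.

Let $W(t)$ be the number of equilibria of value at most $t$, and put $u_*:=4\log N/D$. A profile of value $u$ is best on $n-1$ prescribed lines with probability $e^{-Du}$. Hence
$$\mathsf P(\text{some forced profile or equilibrium has value above }u_*)\le nN e^{-Du_*}\le N^{-2}. \tag{3.1}$$

The next lemma lets us work with values instead of ranks.

**Lemma 3.1.** *Let $\sigma$ be an equilibrium determined by $\Psi$ and an independent random seed.*

(a) $\mathsf P(\Lambda(\sigma)=1)=N\,\mathsf P(U_\sigma\le N^{-2})+O(1/N)$.

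(b) *If the event $A$ is determined by $\Psi$ and the seed, then $\mathsf E[\Lambda(\sigma);A]\le N\,\mathsf E[U_\sigma;A]$.*

(c) *For every event $A$, $\mathsf E[U_\sigma;A]\le u_*\mathsf P(A)+O(N^{-3})$.*

(d) *For every $t>0$, $\mathsf E\,|W(t)/(Nt)-1|\le (Nt)^{-1/2}+2Dt$. In particular, for fixed $0<\xi'<\xi<\xi''$,*
$$\mathsf P\Bigl(U_\sigma\le \frac{\xi'}{D\log M}\Bigr)-o(1)\le \mathsf P\Bigl(\Lambda(\sigma)\le\frac{\xi M}{\log M}\Bigr)\le \mathsf P\Bigl(U_\sigma\le \frac{\xi''}{D\log M}\Bigr)+o(1).$$

*Proof.* Parts (a) and (b) use the independence of $\Psi$ and the order statistics. For (a), note that $\mathsf P(U_{(1)}\le N^{-2})=1/N+O(N^{-2})$ and $\mathsf P(U_{(2)}\le N^{-2})\le N^{-2}$. For (b), note that $\Lambda(\sigma)\le\Psi(\sigma)$ and $\mathsf E U_{(j)}\ge j/N$.

Part (c) follows from $\mathsf E[U_\sigma;U_\sigma>u_*]\le N\int_{u_*}^\infty ue^{-Du}\,du=O(N^{-3})$.

For (d), the number of profiles of value at most $t$ is binomial, with mean in $[Nt-Nt^2/2,Nt]$ and variance at most $Nt$. The expected number of them with a lower neighbor is at most $NDt^2$. This gives the first claim. The second follows because $\Lambda(\sigma)=W(U_\sigma)$ and $W$ is nondecreasing. ∎

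## 4. Selection rules

An *ordinal rule* is an equilibrium $\sigma$ that is a function of $\Gamma$ and an independent random seed. It is a *best-response rule* if it depends on $\Gamma$ only through the best profile of each line. The *largest-basin rule* $\sigma^*$ selects the equilibrium $v$ that maximizes $|B(v)|$, with ties broken by a fixed order of the profiles. It is a best-response rule.

Our first result applies to every ordinal rule, with error terms that do not depend on the rule.

**Theorem 4.1.** *Every ordinal rule $\sigma$ satisfies, for each fixed $\xi>0$,*
$$\mathsf P(\Lambda(\sigma)=1)\le(2+o(1))\frac{\log M}{M},\qquad \mathsf P\Bigl(\Lambda(\sigma)\le\frac{\xi M}{\log M}\Bigr)\le 1-e^{-2\xi}+o(1).$$
*Consequently $\mathsf E\Lambda(\sigma)\ge(1/2-o(1))M/\log M$.*

The largest-basin rule attains these orders of magnitude.

**Theorem 4.2.** *For all sufficiently large $N$,*
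$$\mathsf P(\Lambda(\sigma^*)=1)\ge\frac{\log M}{500\,M},\qquad \mathsf E\Lambda(\sigma^*)\le\frac{500\,M}{\log M}.$$

For two players it is optimal among best-response rules, including the constant.

**Theorem 4.3.** *Let $n=2$. For best-response rules, the three bounds of Theorem 4.1 hold with $\kappa$ in place of $2$. All three are attained by $\sigma^*$:*
$$\mathsf P(\Lambda(\sigma^*)=1)\sim\frac{\kappa\log K}{K},\qquad \mathsf P\Bigl(\Lambda(\sigma^*)\le\frac{\xi K}{\log K}\Bigr)\to1-e^{-\kappa\xi},\qquad \mathsf E\Lambda(\sigma^*)\sim\frac{K}{\kappa\log K}.$$

Next we limit the amount of information. To *inspect* a line is to learn the order of its profiles. A rule has *cost at most $T$* if it inspects lines adaptively, at most $T$ of them on average, and determines its equilibrium from the answers and its seed.

**Theorem 4.4.** *There are absolute constants $C,T_0$ such that the following holds for all sufficiently large $N$.*

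(a) *Every rule $\sigma$ of cost at most $T$, where $T\ge2$, satisfies $\mathsf P(\Lambda(\sigma)=1)\le C\log T/M$ and $\mathsf E\Lambda(\sigma)\ge M/(C\log T)$.*

(b) *If $n=2$ and $T_0\le T\le2K$, some rule of cost at most $T$ has $\mathsf E\Lambda(\sigma)\le CK/\log T$.*

Finally, an *ordinal dynamic* assigns to each preference graph and starting profile a path, possibly random, that ends at an equilibrium. Write $\mathsf{BoA}(\eta)$ for the set of starting profiles whose path ends at $\eta$.

**Corollary 4.5.** *Let $n=2$. Every ordinal dynamic has $\mathsf E|\mathsf{BoA}(\eta_1)|\le(2+o(1))K\log K$. Some ordinal dynamic that uses only improving paths has $\mathsf E|\mathsf{BoA}(\eta_1)|\ge(\kappa-o(1))K\log K$.*

**Remark 4.6.** The barrier does not apply to procedures that can compare $\Psi$ at arbitrary pairs of profiles. It does apply to any procedure that must work for all payoffs with ordinal potential $\Psi$. Indeed, pay each player minus the position of the current profile on her line. These payoffs have potential $\Psi$ and are determined by $\Gamma$, so any method that selects a pure equilibrium from them is an ordinal rule.

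## 5. Shifting the potential

Let $Y$ denote the Yule process that starts at $2$ and jumps from $j$ to $j+1$ at rate $j$. Since $\mathsf P(Y(a)=j+2)=(j+1)e^{-2a}(1-e^{-a})^j$, we have
$$(1-e^{-a})^{k-1}\le \mathsf P(Y(a)\ge k+1)\le k(1-e^{-a})^{k-1}. \tag{5.1}$$

We use the time-change theorem for counting processes (Brémaud, 1981) in the following form. Suppose that a process $X$ equals $2$ at a stopping time $\zeta$ and then makes unit jumps at rate $r(u)X(u)$. On an extended probability space, $X(u)=Y(\int_\zeta^u r)$, where $Y$ is independent of the past at time $\zeta$.

We apply this after revealing the profiles in increasing order of value. Each unrevealed profile then appears at rate one.

### 5.1. Raising an equilibrium

Let $R(v)$ be the set of profiles $x\ne v$ that have an improving path to $v$. It is determined by $\Gamma$. Let $\mathsf P_{v,s}$ be the law under which $U_v=s$ and the other values are independent exponentials. Fix $\rho\in(0,1)$ and define
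$$Z_v:=\sum_{x\in R(v)}(\rho-DU_x)_+ .$$

**Lemma 5.1.** *For all $v$ and $s$, $\mathsf E_{v,s}\,e^{Z_v}\le(1-\rho)^{-2}$.*

*Proof.* Let $X(u)=2+|\{x\in R(v):U_x\le u\}|$. A profile belongs to $R(v)$ exactly when it appears after time $s$ and is a neighbor of $v$ or of an earlier member of $R(v)$.

The profile $v$ has at most $2D$ neighbors. Each new member shares a line with $v$ or with an earlier member, so it contributes at most $D$ new neighbors. Thus $X$ jumps at rate at most $DX(u)$, and we may assume that $X(u)\le Y(Du)$. It follows that
$$Z_v=D\int_0^{\rho/D}(X(u)-2)\,du\le\int_0^\rho Y(a)\,da .$$

The density for $Y$ to have exactly $j$ jumps in $[0,\rho]$, at times $a_1<\dots<a_j$, is $(j+1)!\exp(-\int_0^\rho Y)$. Therefore
$$\mathsf E\exp\Bigl(\int_0^\rho Y\Bigr)=\sum_{j\ge0}(j+1)!\,\frac{\rho^j}{j!}=(1-\rho)^{-2}.\qquad∎$$

**Proposition 5.2.** *Fix $\varepsilon>0$. For all sufficiently large $N$, every ordinal rule $\sigma$ satisfies*
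$$\mathsf P(U_\sigma\le s)\le 1-e^{-(2+\varepsilon)sD\log M}+Ds\qquad\text{for }0\le s\le s_1:=\frac1{D\sqrt{\log M}}.$$

*Proof.* Choose $\rho<1$ with $2/\rho^3<2+\varepsilon$. Put
$$h=\rho/D,\qquad w(u)=(1-u/h)_+,\qquad t_0=(1-\rho)h/2,\qquad b=(2D+1)/\rho^3 .$$
For $0\le t\le t_0$ let $\varphi_t(u)=u+t\,w(u)^2$. Then $\varphi_t(u)\ge u$, $\varphi_t(h)=h$, and $\varphi_t'=1-2tw/h\ge\rho$. Using $-\log(1-a)\le a/(1-a)$ and $w^2\le w$, we get
$$\varphi_t'(u)\,e^{-(\varphi_t(u)-u)}\ge\exp\Bigl\{-t\,w(u)\Bigl(\frac2{\rho h}+1\Bigr)\Bigr\}\ge e^{-tb(\rho-Du)_+}. \tag{5.2}$$

Fix a preference graph $\gamma$ and a profile $v$. Apply $\varphi_t$ to the values on $R(v)\cup\{v\}$ and leave the other values unchanged. If the lower of two neighbors belongs to this set, so does the higher. Hence the map preserves $\gamma$.

The map is injective, and it sends $\{\Gamma=\gamma,\,U_v=s\}$ into $\{\Gamma=\gamma,\,U_v=\varphi_t(s)\}$. Changing variables in the coordinates other than $v$ and using (5.2),
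$$\mathsf P_{v,\varphi_t(s)}(\Gamma=\gamma)\ge \mathsf E_{v,s}\bigl[e^{-tbZ_v};\Gamma=\gamma\bigr]. \tag{5.3}$$

Let $f(s)=\sum_v\mathsf P_{v,s}(\sigma=v)$, so that $U_\sigma$ has density $e^{-s}f(s)$. Suppose that $s\le s_1$ and $f(s)\ge D$, and consider the probability measure
$$\mathsf Q=\frac1{f(s)}\sum_v\mathsf P_{v,s}(\,\cdot\,\cap\{\sigma=v\}).$$
Lemma 5.1 gives $\mathsf E_{\mathsf Q}e^{Z_\sigma}\le(1-\rho)^{-2}M$. Multiply (5.3) by the probability that the rule selects $v$ from $\gamma$, and sum over $v$ and $\gamma$. Two applications of Jensen's inequality then give
$$f(\varphi_t(s))\ge f(s)\,\mathsf E_{\mathsf Q}e^{-tbZ_\sigma}\ge f(s)\,e^{-\lambda t},\qquad \lambda:=b\log\frac{M}{(1-\rho)^2}.$$

Write $H(s)=\mathsf P(U_\sigma>s)$. The substitution $u=\varphi_t(s)$, whose range lies in $[s,h]$, yields
$$H(s)\ge e^{-h}w(s)^2\int_0^{t_0}f(\varphi_t(s))\,dt\ge e^{-h}w(s_1)^2\,\frac{1-e^{-\lambda t_0}}{\lambda}\,f(s).$$
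Here $h\to0$, $w(s_1)\to1$, $\lambda t_0\to\infty$ and $\lambda\sim(2/\rho^3)D\log M$. So, with $\mu=(2+\varepsilon)D\log M$ and $N$ large, we have $f(s)\le\mu H(s)$.

Including the case $f(s)<D$, we conclude that $-H'\le D+\mu H$ almost everywhere on $[0,s_1]$. Since $H(0)=1$, integration gives $H(s)\ge e^{-\mu s}-Ds$. ∎

### 5.2. Lowering a basin

**Lemma 5.3.** *Let $\sigma$ be a best-response rule, let $h>0$, and let $J=\{x\in B(\sigma):U_x\le h\}$. For $m\ge1$ and $0\le t\le h$,*
$$\mathsf P\bigl(U_\sigma>t\bigm| |J|=m\bigr)\le(1-t/h)^m .$$

*Proof.* We may assume $t<h$. Condition on the seed, the best profile of each line, the set $J$, and the values outside $J$. This determines $\sigma$, which is the lowest profile in $J$.

By Remark 2.1, every line that meets $J$ has its best profile in $J$. So $(U_x)_{x\in J}$ has density proportional to $e^{-\sum u_x}$ on a region $Q\subset[0,h]^J$ cut out by two kinds of constraints: each profile exceeds its parent, and each profile lies below a given constant.

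Apply $u\mapsto h(u-t)/(h-t)$ to every coordinate. This map preserves order and lowers values in $[t,h]$. It therefore sends $Q\cap\{u_\sigma>t\}$ into $Q$ without decreasing the density. It multiplies volume by $(1-t/h)^{-m}$, which proves the bound. ∎

## 6. Asymptotic analysis of the largest basin

Let $X_k$ be the number of equilibria $v$ with $|B(v)|\ge k$.

### 6.1. Any number of players

**Lemma 6.1.** *For every $k\ge1$, $\mathsf{Var}\,X_k\le nk(1+8\log N)\,\mathsf E X_k+o(1)$.*

*Proof.* Resample the value of a profile $y$. Let $\Delta_y$ be the number of equilibria that are counted by $X_k$ before the resampling but not after it. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by the sum of the expected squared decreases, so $\mathsf{Var}\,X_k\le\sum_y\mathsf E\Delta_y^2$.

An equilibrium $v$ can be lost only if a line through $y$ meets $B(v)$. By Remark 2.1, $\Delta_y\le n$. The event in (3.1) therefore contributes at most $n^2/N=o(1)$ to the sum.

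Outside that event, take a counted equilibrium $v$, and let $J$ consist of the $k$ lowest profiles of $B(v)$. Every line meeting $J$ has its best profile in $J$. Hence $v$ is lost only if $y\in J$, or if $y$ is one of the at most $2Dk$ neighbors of $J$ and its new value is below $u_*$. Given the original values, it follows that $\sum_y\Delta_y$ has mean at most $(k+2Dku_*)X_k$. Now use $\Delta_y^2\le n\Delta_y$. ∎

**Proposition 6.2.** *Let $k=\lfloor(\log M)/6\rfloor$. With probability $1-O(M^{-1/3})$, the basin $B(\sigma^*)$ contains at least $k/2$ profiles of value at most $40/D$.*

*Proof.* By (2.1), $k\le D/4$. Call a sequence $x_1,\dots,x_i$ of distinct profiles *admissible* if, for each $j\ge2$, exactly one line through $x_j$ contains an earlier term. The other $n-1$ lines are the *own lines* of $x_j$. The own lines of $x_1$ are those of the first $n-1$ players. A profile is *private* to $x_j$ if it lies on an own line of $x_j$ and none of its other lines meets the sequence.

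The own lines of $x_j$ contain $D$ other profiles. If one of these is not private, then it is either another term $x_l$, or one of the two common neighbors of $x_j$ and a term $x_l$ at Hamming distance two. For $i\le k$, each term thus has at least $D-2k\ge D/2$ private profiles.

Different terms have disjoint sets of private profiles, and every private profile extends the sequence admissibly. On the other hand, the sequence has at most $(i+1)D$ neighbors. So the number of admissible sequences of length $k$ with a given first term lies between
$$(k-1)!\,(D/2)^{k-1}\qquad\text{and}\qquad k!\,D^{k-1}. \tag{6.1}$$

*A large basin exists.* For an admissible sequence, consider the event that $U_{x_1}<\dots<U_{x_k}\le1/D$ and that all other neighbors of the sequence have value above $1/D$. Its probability is at least $(2D)^{-k}e^{-k-1}/k!$. On this event, $x_1$ is an equilibrium and $B(x_1)$ contains the sequence.

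For fixed $x_1$ these events are disjoint, because the sequence lists the connected component of $x_1$ in $\{x:U_x\le1/D\}$ by increasing value. Hence
$$\mathsf E X_k\ge M\,\frac{2}{ek}\,(4e)^{-k}\ge Me^{-3k}\ge\sqrt M .$$
Lemma 6.1 and Chebyshev's inequality give $\mathsf P(X_k=0)=O(M^{-1/3})$.

*Every large basin has many low profiles.* If $|B(v)|\ge k$, its $k$ lowest profiles, in increasing order, form an admissible sequence. Each term is lower than all its private profiles. Given the values $u_1<\dots<u_k$ of a fixed admissible sequence, this last event has probability at most $\prod_je^{-Du_j/2}$.

Integrate over the region where at least $k/2$ of the $u_j$ exceed $40/D$, and use (6.1). The probability that some basin has such a sequence is at most
$$N\,k!\,D^{k-1}\cdot\frac{2^k}{k!}\Bigl(\frac2D\Bigr)^ke^{-10k}\le Me^{-8k}=O(M^{-1/3}).\qquad∎$$

### 6.2. Two players

In this subsection $n=2$. Put $z_x=KU_x$, and let $z_\ell$ be the minimum of $z_x$ over a line $\ell$. Define
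$$L:=\log^2K,\qquad \alpha:=-\log(1-1/e),\qquad S:=|B(\sigma^*)| .$$
Note that $\kappa=1/(\alpha(e-1))$.

Let $\mathcal G$ be the event that all $z_\ell$ are at most $L$ and that, for every $z\ge0$, the fraction of rows and the fraction of columns with $z_\ell>z$ are both within $K^{-1/3}$ of $e^{-z}$. The row minima are independent standard exponentials, and so are the column minima. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each empirical distribution function has a deviation larger than $K^{-1/3}$ with probability at most $2e^{-2K^{1/3}}$. Hence $\mathsf P(\mathcal G^c)=O(K^{-10})$.

**Proposition 6.3.** *For fixed $\varepsilon\in(0,1)$ put $k_\pm=\lceil(1\pm\varepsilon)\alpha^{-1}\log K\rceil$. Then*
$$\mathsf P(k_-\le S\le k_+)=1-O(K^{-\varepsilon/2}),\qquad \mathsf P(S>L)=O(K^{-10}).$$

*Proof.* Reveal the profiles in the time scale $z$, and call a line empty until its first profile appears. A profile is an equilibrium exactly when both its lines are empty as it appears. So the time $\zeta_i$ at which $\eta_i$ appears is a stopping time, infinite if $\eta_i$ does not exist.

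Suppose that the revealed part of $B(\eta_i)$ meets $r$ rows and $c$ columns. It gains a line at rate
$$r\cdot(\text{fraction of empty columns})+c\cdot(\text{fraction of empty rows}).$$
On $\mathcal G$, this rate divided by $r+c$ is within $K^{-1/3}$ of $e^{-z}$, and it vanishes after time $L$. By the time change,
$$|B(\eta_i)|+1=Y(A_i),\qquad A_i=e^{-\zeta_i}+o(1)\quad\text{uniformly on }\mathcal G,$$
with $Y$ independent of $\zeta_i$.

There are at most $K$ equilibria, so (5.1) gives
$$\mathsf P(S\ge k)\le Kk\,e^{-(\alpha-o(1))(k-1)}+O(K^{-10}).$$
This proves both upper tail bounds.

By Lemma 3.1(d), the expected number of $i$ with $\zeta_i\le1/\log K$ is $(1+o(1))K/\log K$. The lower bound in (5.1) then gives
$$\mathsf E X_{k_-}\ge(1+o(1))\frac K{\log K}\,e^{-(\alpha+o(1))k_-}-K\,\mathsf P(\mathcal G^c)\ge K^{\varepsilon-o(1)}.$$
Lemma 6.1 and Chebyshev's inequality finish the proof. ∎

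We now show that, given all best responses, the law of an equilibrium's value depends asymptotically only on the size of its basin. Define
$$V(z):=z+e^{-z},\qquad I(z):=\int_z^Le^{-V(u)}\,du .$$
Let $q_k$ be the probability density on $[0,L]$ proportional to $e^{-2V(z)}I(z)^{k-1}$, and let $F_k$ be its distribution function.

**Proposition 6.4.** *For each best-response rule $\sigma$ there is an event $\mathcal A\subset\{|B(\sigma)|\le L\}$ with $\mathsf P(\mathcal A^c)=O(K^{-10})$ such that, given $\mathcal A$ and $|B(\sigma)|=k$, the variable $z_\sigma$ has density $(1+o(1))q_k(z)$. The estimates are uniform in $z$, $k$ and $\sigma$.*

*Proof.* Condition on the seed and on the best profile of every line. Consider the profile $x$ in row $r$ and column $c$. If $x$ is best on some line, then $z_x=\max(z_r,z_c)$. Otherwise the only constraint on it is $z_x>\max(z_r,z_c)$.

Integrate out the profiles of the second kind. The remaining values have density proportional to
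$$\exp\Bigl\{-\frac1K\sum_{r,c}\max(z_r,z_c)\Bigr\} \tag{6.2}$$
on the region where each forced profile exceeds its parent.

Let $k=|B(\sigma)|$. Call the $k+1$ lines meeting $B(\sigma)$ *inner* and the others *outer*. Put
$$V_{\rm col}(z)=\frac1K\sum_{c\text{ outer}}\max(z,z_c),\qquad V_{\rm row}(z)=\frac1K\sum_{r\text{ outer}}\max(z,z_r).$$
Let $\mathcal A$ be the event that $k\le L$, that all inner minima are at most $L$, and that both functions are within $K^{-1/4}$ of $V$ on $[0,L]$.

We have $\max(z,z_c)=z+\int_z^\infty\mathbb 1\{z_c>u\}\,du$. So on $\mathcal G\cap\{S\le L\}$, both functions are within $LK^{-1/3}+e^{-L}+L(L+1)/K$ of $V$ on $[0,L]$. Hence $\mathsf P(\mathcal A^c)=O(K^{-10})$.

Now condition also on the outer minima and on $\mathcal A$. In (6.2), the pairs of inner lines contribute $O(L^3/K)$ to the exponent. Apart from these pairs, an inner row $r$ contributes $V_{\rm col}(z_r)$ and an inner column $c$ contributes $V_{\rm row}(z_c)$.

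The profile $\sigma$ is best on two inner lines, and every other profile of $B(\sigma)$ is best on one. So the values on $B(\sigma)$ have density proportional to
$$(1+o(1))\,e^{-2V(z_\sigma)}\prod_{x\in B(\sigma)\setminus\{\sigma\}}e^{-V(z_x)}$$
on the part of $[0,L]^k$ where each profile exceeds its parent.

Given $z_\sigma=z$, the other $k-1$ variables lie in $(z,L]$. The product is symmetric in them, and the constraints allow a fraction of their orderings that does not depend on $z$. The integral of the product is therefore a constant times $I(z)^{k-1}$. ∎

**Lemma 6.5.** *For each $t$, $F_k(t)$ is nondecreasing in $k$. If $k\to\infty$ with $k\le L$, then for fixed $\xi>0$,*
$$F_k(K^{-3})\sim\frac{k}{(e-1)K^3},\qquad F_k(\xi/k)\to1-e^{-\xi/(e-1)},\qquad \int_0^L z\,q_k(z)\,dz\sim\frac{e-1}k .$$

*Proof.* Monotonicity holds because $q_{k+1}/q_k$ is decreasing. Next, $I(0)$ increases to $1-1/e$ as $K\to\infty$, and $I'(z)=-e^{-V(z)}\to-1/e$ as $z\to0$. Therefore
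$$\bigl(I(\xi/k)/I(0)\bigr)^{k-1}\to e^{-\xi/(e-1)}$$
uniformly for bounded $\xi$.

Since $V$ is convex, $I$ is log-concave, and so $I(z)/I(0)\le e^{-z/(e-1)}$. Also $V\ge V(0)$. By dominated convergence, $q_k(\xi/k)/k$ converges to $e^{-\xi/(e-1)}/(e-1)$ uniformly for bounded $\xi$, and it is bounded by a constant times $e^{-\xi/4}$. The three estimates follow. ∎

## 7. Proofs of the main results

*Proof of Theorem 4.1.* Proposition 5.2 with $s=N^{-2}$ and Lemma 3.1(a) give
$$\mathsf P(\Lambda(\sigma)=1)\le\frac{(2+\varepsilon)\log M+1}{M}+O(1/N).$$
Proposition 5.2 with $s=\xi''/(D\log M)$ and Lemma 3.1(d) give
$$\mathsf P\bigl(\Lambda(\sigma)\le\xi M/\log M\bigr)\le1-e^{-(2+\varepsilon)\xi''}+o(1).$$
Let $\varepsilon\downarrow0$ and $\xi''\downarrow\xi$. The bound on the mean follows by integrating the tail and applying Fatou's lemma. ∎

*Proof of Theorem 4.2.* Put $h=40/D$ and $k=\lfloor(\log M)/6\rfloor$. By Proposition 6.2 and Lemma 5.3,
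$$\mathsf P(U_\sigma\le N^{-2})\ge(1-o(1))\frac{k}{2hN^2}=(1-o(1))\frac{D\log M}{480N^2}\qquad\text{for }\sigma=\sigma^*.$$
The same two results and Lemma 3.1(c) give
$$\mathsf E U_{\sigma^*}\le\frac{2h}k+O(u_*M^{-1/3})+O(N^{-3})=\frac{480+o(1)}{D\log M}.$$
Now apply Lemma 3.1(a) and (b). ∎

*Proof of Theorem 4.3.* Every best-response rule has $|B(\sigma)|\le S$, with equality for $\sigma^*$. Propositions 6.3 and 6.4 and the monotonicity of $F_k$ give, uniformly in $t$,
$$\mathsf P(z_\sigma\le t)\le(1+o(1))F_{k_+}(t)+O(K^{-\varepsilon/2})F_{\lfloor L\rfloor}(t)+O(K^{-10}),$$
$$\mathsf P(z_{\sigma^*}\le t)\ge(1-o(1))F_{k_-}(t).$$
Moreover, $k_\pm/(e-1)\sim(1\pm\varepsilon)\kappa\log K$.

The choice $t=K^{-3}$ corresponds to $U_\sigma\le N^{-2}$. With this choice, Lemmas 6.5 and 3.1(a) give the claims about rank one as $\varepsilon\downarrow0$. The choice $t=\xi/\log K$ and Lemma 3.1(d) give the claims about the distribution function. Fatou's lemma again gives the lower bound on the mean.

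For the upper bound on the mean, split according to the event $\mathcal A\cap\{S\ge k_-\}$. By Lemma 3.1(b) and (c) and Lemma 6.5,
$$\mathsf E\Lambda(\sigma^*)\le(1+o(1))\frac{(e-1)K}{k_-}+O(K^{1-\varepsilon/2}\log K)=\frac{(1+o(1))K}{(1-\varepsilon)\kappa\log K}.\qquad∎$$

*Proof of Theorem 4.4(a).* We may assume that $T\le nN$, since no line needs to be inspected twice. Call a profile *low* if its value is at most $h=1/(8D)$. A *cluster* is a connected component of low profiles. Each line meets at most one cluster. Let $m$ be the size of the cluster of $\sigma$, with $m=0$ if $\sigma$ is not low.

Condition on the seed, the set of low profiles, the values of the other profiles, and the order within each cluster. This determines $\Gamma$ and hence $\sigma$. The values in the cluster of $\sigma$ are the order statistics of $m$ independent exponentials conditioned to be at most $h$. Therefore
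$$\mathsf P(U_\sigma\le t)\le\frac{t\,\mathsf E m}{1-e^{-h}}\le16Dt\,\mathsf E m\qquad(0\le t\le h). \tag{7.1}$$

To bound $\mathsf Em$, let the rule finish by inspecting a line through $\sigma$. At each inspection, reveal all values on the line. Then explore the cluster meeting the line, if there is one, by revealing the values of all neighbors of its profiles.

The unrevealed values remain independent exponentials, and every revealed low profile lies in a fully explored cluster. Given the past, the size of a newly found cluster is thus dominated by the total progeny of a Galton–Watson process with offspring law $\mathrm{Bin}(2D,h)$. Here the inspected line, which has $K\le2D$ profiles, serves as the root.

The offspring mean is $1/4$, so the total progeny has an exponential tail, uniformly in $D$. Summing over inspections gives $\mathsf P(m\ge j)\le C_1(T+1)e^{-c_1j}$ with absolute constants. Hence $\mathsf Em=O(\log T)$, and (7.1) and Lemma 3.1(a) prove the first bound.

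For the second, take $t=\delta/(D\log T)$ with $\delta$ a small absolute constant. Then $Nt\to\infty$. By (7.1) and Lemma 3.1(d), the events $U_\sigma>t$ and $W(t)\ge Nt/2$ hold together with probability at least $1/2$. Thus $\mathsf E\Lambda(\sigma)\ge Nt/4=\delta M/(4\log T)$. ∎

*Proof of Theorem 4.4(b).* Let $k=2^d-1$ be the largest number of this form that is at most $(\log T)/20$. Take the own line of an equilibrium to be its row, and the own line of a forced profile to be the line on which it is best.

Call an equilibrium $v$ *rich* if it is the root of a complete binary tree of $k$ profiles of $B(v)$ in which the children of each internal profile are the second and third best profiles on its own line. At most $k+1$ inspections decide whether the best profile of a given column is a rich equilibrium. Let $p$ be the probability that it is.

There are at least $(K/2)^k$ ways to place such a tree, with unordered children, on $k+1$ distinct lines and with its root in the given column. A placement makes the root rich if every profile of depth $j$ has value in $(2^{j-d}/K,\,2^{j+1-d}/K)$ and all other profiles on these lines have value above $1/K$. These events are disjoint, and $\sum_{j<d}2^j(d-j)\le2k$. Hence
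$$p\ge(K/2)^k\,(2K)^{-k}\,4^{-k}\,e^{-k-1}\ge e^{-5k}\ge T^{-1/4}.$$

Let $X$ be the number of rich equilibria, so that $\mathsf EX=Kp$. The proof of Lemma 6.1 applies to $X$, with the binary tree as the set $J$. It gives $\mathsf P(X<Kp/2)=O(K^{-1/2})$.

Being rich with a given tree depends only on the relative order of the profiles on its $k+1$ lines, and it makes the root the lowest of them. There are at least $(k+1)K/2$ such profiles. So the value of the root has conditional mean at most $2/((k+1)K)$.

The rule tests $\lfloor\sqrt T\rfloor$ independent uniform columns and returns the first rich equilibrium it finds. If it finds none, it runs the BRD from a fixed column. The BRD continues past its $j$-th line only if that line contains a new minimum of the profiles it has seen, which has conditional probability at most $2/j$. It therefore inspects $O(1)$ lines on average, and the total cost is at most $T$ when $T_0$ is large.

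Let $A$ be the event that $X\ge Kp/2$ and some test succeeds. Then
$$\mathsf P(A^c)\le O(K^{-1/2})+e^{-\lfloor\sqrt T\rfloor p/2}=O(1/\log T).$$
Given the game and $A$, the output is uniform among the rich equilibria. Since ranks are at most $K$, Lemma 3.1(b) gives
$$\mathsf E\Lambda(\sigma)\le K^2\cdot\frac{2}{Kp}\cdot Kp\cdot\frac{2}{(k+1)K}+K\,\mathsf P(A^c)=O\Bigl(\frac K{\log T}\Bigr).\qquad∎$$

*Proof of Corollary 4.5.* An ordinal dynamic with a uniform starting profile is an ordinal rule $\sigma$, and $\mathsf E|\mathsf{BoA}(\eta_1)|=K^2\,\mathsf P(\Lambda(\sigma)=1)$. Theorem 4.1 gives the upper bound.

For the lower bound, follow an improving path to $\sigma^*$ if one exists, and run the BRD otherwise. By Theorem 4.3, it suffices to show that, with probability $1-O(K^{-2})$, all but $K^{3/2}$ profiles have an improving path to every equilibrium.

Put $u_1=50\log K/K$. By (3.1) and a binomial tail bound, with probability $1-O(K^{-2})$ every equilibrium has value at most $u_*$, and no line has more than $\sqrt K$ profiles of value at most $u_1$.

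Fix $v$ and condition on $U_v=s\le u_*$. Say that a line is *reached* once $v$ or a profile of $R(v)$ has appeared on it. Suppose that $r$ rows and $c$ columns are reached, and put $j=r+c$. The number of profiles on exactly one reached line is
$$Kj-2rc\ge j(2K-j)/2\ge K\min(j,2K-j)/2 .$$
Each of them lies on one reached line and one unreached line. As long as no line has more than $\sqrt K$ revealed profiles, at most $\sqrt K\min(j,2K-j)$ of them have been revealed. A new line is then reached at rate at least $K\min(j,2K-j)/4$.

At these rates, the time needed to reach all lines is dominated by the sum of two maxima of $K$ independent exponentials of rate $K/4$. This sum exceeds $40\log K/K$ with probability at most $2K^{-4}$.

A union bound over $v$ shows that, with probability $1-O(K^{-2})$, every equilibrium has reached every line by time $u_1$. Every profile of value above $u_1$ then has an improving path to every equilibrium, and at most $K^{3/2}$ profiles have a smaller value. ∎

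## 8. List of symbols

| Symbol | Meaning |
|---|---|
| $B(v)$ | forced basin of the equilibrium $v$ |
| $D,\ M,\ N$ | $(n-1)(K-1)$, $\ N/D$, $\ K^n$ |
| $K,\ n$ | numbers of actions and of players |
| $q_k,\ F_k$ | density and distribution function defined in Section 6.2 |
| $R(v)$ | profiles other than $v$ with an improving path to $v$ |
| $S$ | size of the largest forced basin |
| $U_x,\ z_x$ | value of the profile $x$, and $KU_x$ |
| $u_*$ | $4\log N/D$ |
| $W(t)$ | number of equilibria of value at most $t$ |
| $X_k$ | number of forced basins of size at least $k$ |
| $Y$ | Yule process started at $2$ |
| $\alpha,\ \kappa$ | $-\log(1-1/e)$, $\ 1/(\alpha(e-1))$ |
| $\Gamma,\ \Psi$ | preference graph, potential |
| $\eta_j,\ \Lambda$ | $j$-th best equilibrium, rank of an equilibrium |
| $\sigma,\ \sigma^*$ | a selection rule, the largest-basin rule |

## References

Abbadi, O., Laraki, R., and Mertikopoulos, P. (2026). What preferences can – and cannot – predict in multi-agent online learning. arXiv:2608.13810.

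Alon, N. and Azar, Y. (1989). Finding an approximate maximum. *SIAM J. Comput.* 18.

Ashkenazi-Golan, G., Mergoni Cecchelli, D., and Plumb, E. (2025). Simultaneous best-response dynamics in random potential games. arXiv:2505.10378.

Biggar, O. and Shames, I. (2025). Preference graphs: a combinatorial tool for game theory. arXiv:2502.03546.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games Econom. Behav.* 5.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brémaud, P. (1981). *Point Processes and Queues*. Springer.

Casteigts, A., Raskin, M., Renken, M., and Zamaraev, V. (2024). Sharp thresholds in random simple temporal graphs. *SIAM J. Comput.* 53.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.

Collevecchio, A., Mimun, H. A., Quattropani, M., and Scarsini, M. (2024). Basins of attraction in two-player random ordinal potential games. arXiv:2407.05460.

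Durand, S. and Gaujal, B. (2016). Complexity and optimality of the best response algorithm in random potential games. In *Algorithmic Game Theory*, LNCS 9928. Springer.

Janson, S. (1999). One, two and three times log n/n for paths in a complete graph with random weights. *Combin. Probab. Comput.* 8.

Karelas, G. N., Lugosi, G., and Zhang, R.-R. (2026). Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153.

Krug, J. and Oros, D. (2023). Evolutionary accessibility of random and structured fitness landscapes. arXiv:2311.17432.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Mimun, H. A., Quattropani, M., and Scarsini, M. (2024). Best-response dynamics in two-person random games with correlated payoffs. *Games Econom. Behav.* 145.

Monderer, D. and Shapley, L. S. (1996). Potential games. *Games Econom. Behav.* 14.

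Procaccia, A. D. and Rosenschein, J. S. (2006). The distortion of cardinal preferences in voting. In *Cooperative Information Agents X*, LNCS 4149. Springer.
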